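# On the Optimal Value Loss of Linear Belief Compression for POMDPs

Claude

*Autonomous unpublished manuscript*

### Stable compression without a norm condition

**Abstract.** Linear belief compression replaces a partially observable Markov decision process (POMDP) by a linear model of small dimension $k$. The value-loss bound of Wang, Crook, Tang and Lemon for this technique needs a norm condition on the compression, and it does not vanish even for lossless compressions. This paper gives a guarantee that holds for every POMDP. Let $\epsilon_k$ be the error of the best rank-$k$ approximation to the table of values of all plans at all reachable beliefs. No $k$-dimensional compression has loss below $\epsilon_k$. We construct one whose value iteration converges geometrically and whose loss is at most $\Lambda\epsilon_k/(1-\eta)$, where $\eta$ is the discount factor. The factor $\Lambda$ is bounded by a function of $k$ alone, and equals $\exp(k^{1/3+o(1)})$ for horizons up to $\exp(k^{o(1)})$. A lower bound shows that both the factor $1/(1-\eta)$ and the exponent $1/3$ are optimal, even if the compression may use polynomially more dimensions.

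## 1 Introduction

An agent that cannot observe the state of its environment has to plan with beliefs, which are distributions over the possible states. The POMDP is the standard model of this problem, and the dimension of its belief space is a main obstacle to solving it. Linear belief compression reduces this dimension and keeps the value function piecewise linear and convex. Examples include value-directed compression (Poupart and Boutilier, 2002; Poupart, 2005) and methods based on nonnegative matrix factorisation (Theocharous and Mahadevan, 2010; Wang et al., 2015).

Wang et al. (2015) showed that these methods amount to inserting a low-rank matrix $A$ into each Bellman backup. Their Theorem 2 gives two sufficient conditions for $A$ to be lossless. Their Theorem 3 treats the lossy case and states that

$$\|V-\bar V\|_\infty\le\frac{\|I-A\|_\infty}{1-\eta\|A\|_\infty}\big(\|R\|_\infty+\eta|\mathcal Z|\|V^*\|_\infty\big)\qquad\text{if }\eta\|A\|_\infty<1.\tag{1}$$

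However, every singular $A$ has $\|I-A\|_\infty\ge1$, so this bound is never small. Moreover, the norm condition can force an exponentially large dimension. The earlier bound of Poupart (2005) contains the norm of the compressed value function, which may be infinite. These results leave open whether a POMDP that is nearly of low rank has an accurate and convergent compression of that rank.

Related theories do not settle this question. Predictive state representations with rewards give exact linear models (Baisero and Amato, 2021). Approximate information states (Subramanian et al., 2022) bound the loss of a given reduced model whose transitions are probability kernels, which compressed transitions need not be. Recent bounds for finite-memory controllers assume a stable error recursion (Kutay et al., 2026). Closest in spirit are the singular-value bounds for truncating switched linear systems (Petreczky et al., 2013) and weighted automata (Balle et al., 2015). They rest on quadratic Gramians and control $\ell_2$ errors. To our knowledge, no earlier result bounds the uniform value loss of a stable compression of an arbitrary POMDP by the best error at the same rank, independently of the size of the model.

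In this paper, after fixing notation (§2), we replace the norm condition by a more flexible certificate of stability (§3). We then prove that every POMDP has a stable compression of dimension at most $k$ with loss at most

$$\frac{\epsilon_k}{1-\eta}\,(2k)^{O\left(\min\left\{k,\ k^{1/3}\ln^{2/3}\frac{2k}{1-\eta}\right\}\right)},$$

whatever the numbers of states, actions and observations (§4). The compression is a weighted average of projections taken at different scales. Finally, we construct POMDPs on which every such compression loses at least $\epsilon_k\exp(\Omega(k^{1/3}/\ln^{5/3}k))/(1-\eta)$ for large $k$ (§5), and discuss what remains open (§6).

## 2 POMDP Basics

We consider finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations, with $n=|\mathcal S|$, and a discount factor $0<\eta<1$. Beliefs are row vectors and value vectors are columns. The reward vector of action $a$ is the column $R_a$ of $R$. The entry $T^{a,z}_{ss'}$ is the probability of moving from $s$ to $s'$ and observing $z$ under action $a$. Thus $bT^{a,z}=\Pr(z\mid b,a)\,b'$, where $b'$ is the updated belief. Throughout, $\mathcal B$ is a nonempty set of beliefs closed under updates, such as the set of reachable beliefs.

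A *plan* $\pi$ is a finite policy tree. It is either empty, or consists of an action $a$ and a plan $\pi_z$ for each observation. Its value at $b$ is $b\alpha^\pi$, where

$$\alpha^\emptyset=0,\qquad \alpha^\pi=R_a+\eta\sum_zT^{a,z}\alpha^{\pi_z}.$$

The optimal value $V^*(b)$ is the limit, as $h\to\infty$, of the best value of a plan that acts for exactly $h$ steps.

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. All constants hidden by $O(\cdot)$ are absolute.

## 3 Linear Belief Compression

Following Wang et al. (2015), a compression of dimension $k$ is a pair $F\in\mathbb R^{n\times k}$, $F^\dagger\in\mathbb R^{k\times n}$, giving

$$\tilde b=bF,\qquad\tilde R=F^\dagger R,\qquad\tilde T^{a,z}=F^\dagger T^{a,z}F.$$

Its values depend only on $A=FF^\dagger$, which can be any matrix of rank at most $k$. The compressed value of $\pi$ at $b$ is $b\bar\alpha^\pi$, and the compressed backup operator is $\bar H$, where $\bar\alpha^\emptyset=0$ and

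$$\bar\alpha^\pi=A\Big(R_a+\eta\sum_zT^{a,z}\bar\alpha^{\pi_z}\Big),\qquad \bar HU(x)=\max_a\Big[xAR_a+\eta\sum_zU(xAT^{a,z})\Big].$$

As in the proof of (1), the loss is measured over all plans:

$$L(A)=\sup_{b\in\mathcal B,\,\pi}|b\alpha^\pi-b\bar\alpha^\pi|.$$

We compare it with

$$\epsilon_k=\inf_{\phi,\psi}\ \sup_{b\in\mathcal B,\,\pi}\big|b\alpha^\pi-\langle\phi(b),\psi(\pi)\rangle\big|,$$

where $\phi$ and $\psi$ are arbitrary maps into $\mathbb R^k$. These maps need not be linear or respect the dynamics. For every $A$ of rank at most $k$,

$$\epsilon_k\le L(A)\qquad\text{and}\qquad\epsilon_k\le\sup_{b\in\mathcal B,\,\pi}|b(I-A)\alpha^\pi|.\tag{2}$$

The two lossless conditions of Wang et al. are that $AR=R$ and $AT^{a,z}=T^{a,z}$, or that $bA=b$ on $\mathcal B$. By (2), each implies $\epsilon_k=0$.

### 3.1 Convergence of Lossy Compression

Call $A$ *stable with modulus* $\beta\in(0,1)$ if there is a seminorm $\Psi$ on $\mathbb R^n$ such that $\Psi(x)=0$ implies $xR=0$, and

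$$\sup_\pi|x(I-A)\alpha^\pi|+\frac\eta\beta\sum_z\Psi(xAT^{a,z})\le\Psi(x)\qquad\text{for all }x,a.\tag{3}$$

The condition $\eta\|A\|_\infty<1$ gives (3) with $\Psi$ a multiple of $\|\cdot\|_1$.

**Lemma 1.** *If $A$ is stable, then $L(A)\le\sup_{b\in\mathcal B}\Psi(b)$, and $\bar H$ is a $\beta$-contraction for the norm $\|U\|_\Psi=\inf\{c\ge0:|U|\le c\Psi\}$. Value iteration from $0$ converges to a fixed point $\bar V^*$ with $|\bar V^*-V^*|\le L(A)$ on $\mathcal B$. From any $b\in\mathcal B$, the greedy policy of the compressed model has true value at least $V^*(b)-2L(A)$.*

*Proof.* We have

$$\alpha^\pi-\bar\alpha^\pi=(I-A)\alpha^\pi+\eta A\sum_zT^{a,z}(\alpha^{\pi_z}-\bar\alpha^{\pi_z}).$$

Induction and (3) give $|x(\alpha^\pi-\bar\alpha^\pi)|\le\Psi(x)$.

Inequality (3) also gives $\|\bar HU-\bar HU'\|_\Psi\le\beta\|U-U'\|_\Psi$. If $\Psi(x)=0$, then $xAR=xR-x(I-A)R=0$. Hence $\|\bar H0\|_\Psi<\infty$, and Banach's fixed-point theorem applies. Since $\bar H^h0(b)$ is the maximum of $b\bar\alpha^\pi$ over $h$-step plans, the bound on $\bar V^*$ follows.

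The greedy policy starts at $x=b$, takes an action attaining $\bar H\bar V^*(x)$, and replaces $x$ by $xAT^{a,z}$. It only needs to store $xF$. Let $\pi_h$ consist of its first $h$ steps. Unrolling the fixed-point equation gives

$$|\bar V^*(b)-b\bar\alpha^{\pi_h}|\le\beta^h\|\bar V^*\|_\Psi\Psi(b).$$

Its true value is therefore at least $\bar V^*(b)-L(A)\ge V^*(b)-2L(A)$. ∎

### 3.2 Deficiency of the Norm Condition

The freedom to choose $\Psi$ is essential. To show this we use a standard moment argument, which is needed again in §5.

**Lemma 2.** *Let $\mathcal Y$ be a space of row vectors of dimension at most $m$. Let $Z$ be a random column vector with $(\mathbb E|Z_\omega|^p)^{1/p}\le s\sqrt p$ for all coordinates $\omega$ and all $p\ge2$. Then $\Theta=\max\{|yZ|:y\in\mathcal Y,\ \|y\|_1\le1\}$ satisfies*

$$(\mathbb E\Theta^2)^{1/2}\le e\,s\sqrt{2+\ln m}.$$

*Proof.* By Auerbach's lemma, $(\mathcal Y,\|\cdot\|_1)$ has a basis of unit vectors in which every point of the unit ball has coefficients in $[-1,1]$. Let $\nu$ be the sum of the entrywise absolute values of these vectors. Then $\|\nu\|_1\le m$, and $|y_\omega|\le\nu_\omega$ on the unit ball. Jensen's inequality gives $\Theta^p\le\sum_\omega\nu_\omega|Z_\omega|^p$. Take expectations with $p=2+\ln m$. ∎

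The hypothesis holds for centred Gaussians and for Rademacher sums of variance at most $s^2$.

Now take $\mathcal S=\{\pm1\}^k$, one observation, identity transitions, and rewards $R_i(s)=s_i$ for $1\le i\le k$. Let $\mathcal B$ be the set of point masses. Then $\epsilon_k=0$. Suppose that $A$ has rank $m$ and $L(A)\le1/2$. For a uniformly random state $\xi$, the one-step plans and Lemma 2 give

$$\frac k2\le\mathbb E\Big(A\sum_i\xi_iR_i\Big)(\xi)\le e\|A\|_\infty\sqrt{k(2+\ln m)}.$$

Hence $\eta\|A\|_\infty<1$ forces $m\ge\exp(\eta^2k/30-2)$, although $k$ dimensions suffice for a lossless compression. This is a version of the known exponential lower bound for the uniform approximation property (Figiel et al., 1988).

## 4 Averaged Projections for Belief Compression

Fix $k\ge1$, and put

$$\kappa=3(k+1)^2,\qquad C=2\kappa^4,\qquad\delta=(1-\eta)C^{-5}.$$

We first find a family of seminorms that the dynamics do not increase. A single projection can increase one of them, but it nearly annihilates those at smaller scales. In a suitable average of projections, each increase is paid for by the projections at larger scales.

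### 4.1 Invariant Seminorms

Let $\mathcal G$ be the bounded symmetric set of all differences $\alpha^\pi-\alpha^{\pi'}$. It contains every $\alpha^\pi$. Define

$$\|x\|_{\mathcal G}=\sup_{g\in\mathcal G}|xg|,\qquad\|x\|_{\mathcal B}=\inf\Big\{\sum_i|c_i|:x=\sum_ic_ib_i,\ b_i\in\mathcal B\Big\}.$$

The second is a norm on the span of $\mathcal B$, and is infinite elsewhere. For $t>0$ we use Peetre's $K$-functional (see Bergh and Löfström, 1976):

$$K_t(x)=\min_{x=x'+x''}\big(t\|x'\|_{\mathcal B}+\|x''\|_{\mathcal G}\big).$$

It is a finite seminorm, and $K_t(x)=0$ implies $xR=0$. As $t$ grows, $K_t$ is nondecreasing and $K_t/t$ is nonincreasing.

**Lemma 3.** *For $t<t'$ and all $x,a$,*

$$\eta\sum_zK_t(xT^{a,z})\le K_t(x)-(1-\eta)\frac t{t'}\big(K_{t'}(x)-K_t(x)\big)\le K_t(x).$$

*Proof.* Closure of $\mathcal B$ under updates gives $\sum_z\|xT^{a,z}\|_{\mathcal B}\le\|x\|_{\mathcal B}$. If all $g_z$ lie in $\mathcal G$, then $\eta\sum_zT^{a,z}g_z$ is the difference of the value vectors of two plans starting with $a$. Hence $\eta\sum_z\|xT^{a,z}\|_{\mathcal G}\le\|x\|_{\mathcal G}$.

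Let $x=x'+x''$ attain $K_t(x)$. The left side of the claim is then at most $K_t(x)-(1-\eta)t\|x'\|_{\mathcal B}$. Finally, $K_{t'}(x)-K_t(x)\le t'\|x'\|_{\mathcal B}$. ∎

### 4.2 Projections at a Single Scale

The next lemma combines the maximum-volume argument of Goreinov and Tyrtyshnikov (2011) with a singular value decomposition. Matrices act on row vectors from the right.

**Lemma 4.** *There are $\rho\le k$ numbers $\sigma_i>0$ and rank-one projections $\Pi_i$, with $\Pi_i\Pi_j=0$ for $i\ne j$, such that $Q_s=\sum_{\sigma_i>s}\Pi_i$ satisfies*

$$s\|xQ_s\|_{\mathcal B}\le\kappa K_s(x),\qquad\|x-xQ_s\|_{\mathcal G}\le\kappa K_s(x)\tag{4}$$

*for all $x$ and all positive $s\ge\epsilon_k$.*

*Proof.* Replace $\mathcal B$ and $\mathcal G$ by their compact closures, which changes neither seminorm. Let $\rho$ be the smaller of $k$ and the rank of the table $(bg)_{b,g}$. The case $\rho=0$ is trivial. Choose a matrix $B$ with $\rho$ rows in $\mathcal B$, and a matrix $G$ with $\rho$ columns in $\mathcal G$, to maximise $|\det W|$, where $W=BG$.

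By Cramer's rule, all entries of $bGW^{-1}$ and $W^{-1}Bg$ lie in $[-1,1]$. Consequently

$$|xG|\le\sqrt k\|x\|_{\mathcal G},\quad|xGW^{-1}|\le\sqrt k\|x\|_{\mathcal B},\quad\|cB\|_{\mathcal B}\le\sqrt k|c|,\quad\|cW^{-1}B\|_{\mathcal G}\le\sqrt k|c|.$$

For every $\rho\times\rho$ matrix $Y$, this gives

$$\begin{aligned}\|xGYB\|_{\mathcal B}&\le k\min\{\|Y\|_2\|x\|_{\mathcal G},\ \|WY\|_2\|x\|_{\mathcal B}\},\\ \|xGYB\|_{\mathcal G}&\le k\min\{\|YW\|_2\|x\|_{\mathcal G},\ \|WYW\|_2\|x\|_{\mathcal B}\}.\end{aligned}\tag{5}$$

Next, let $\zeta=b(I-GW^{-1}B)g$. Bordering $W$ by the row for $b$ and the column for $g$ gives a submatrix $\hat W$ of the table with determinant $\zeta\det W$. If $\zeta\ne0$, then $\rho=k$, and maximality bounds the entries of $\hat W^{-1}$ by $1/|\zeta|$. The least singular value of $\hat W$ is thus at least $|\zeta|/(k+1)$. By the definition of $\epsilon_k$ and continuity, it is at most $2(k+1)\epsilon_k$. Therefore, on the span of $\mathcal B$,

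$$\|x(I-GW^{-1}B)\|_{\mathcal G}\le2(k+1)^2\epsilon_k\|x\|_{\mathcal B}.\tag{6}$$

Take a singular value decomposition $W=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$, and set $\Pi_i=\sigma_i^{-1}G\mathbf v_i\mathbf u_i^\top B$. These are mutually annihilating projections with sum $GW^{-1}B$. Apply (5) to the sums over $\sigma_i>s$ and over $\sigma_i\le s$, and use (6). This gives

$$s\|xQ_s\|_{\mathcal B}\le k\min\{\|x\|_{\mathcal G},\ s\|x\|_{\mathcal B}\},$$

$$\|x-xQ_s\|_{\mathcal G}\le\min\big\{(k+1)\|x\|_{\mathcal G},\ (ks+2(k+1)^2\epsilon_k)\|x\|_{\mathcal B}\big\}.$$

Applying these bounds to the two parts of a decomposition attaining $K_s(x)$ proves (4). ∎

The constant in (4) depends on the whole dimension $k$. At one chosen scale, we need a constant that depends only on the number of nearby $\sigma_i$. We use the theorem of Kadets and Snobar (1971): *every $r$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt r$.*

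**Lemma 5.** *Let $0<\ell<u$ with $\ell\ge\epsilon_k$, and let $r$ be the number of $i$ with $\sigma_i\in(\ell,u]$. There is a projection $P$ onto the range of $Q_\ell$, equal to $Q_\ell$ if $r=0$, such that for all $x$:*

1. *$\|x-xP\|_{\mathcal G}\le CK_\ell(x)$;*
2. *$\|xP\|_{\mathcal B}\le CK_\ell(x)/\ell$, and $\|xP\|_{\mathcal B}\le CK_u(x)/u$ if $r=0$;*
3. *$K_t(xP)\le(1+\sqrt r+C\ell/t)K_t(x)$ whenever $Ct\le u$.*

*Proof.* Write $E_s$ for the range of $Q_s$. By (4), $\|\cdot\|_{\mathcal G}$ is a norm on $E_\ell$. Define the seminorm $[x]=\min_{e\in E_u}\|x-e\|_{\mathcal G}$.

Let $Y$ be the $r$-dimensional range of $Q_\ell-Q_u$. For $y\in Y$ and $e\in E_u$ we have $y=(y-e)(I-Q_u)$, so $\|y\|_{\mathcal G}\le\kappa[y]$. Apply the Kadets–Snobar theorem in the quotient by the null space of $[\cdot]$. This yields a projection $S$ onto $Y$ with $[xS]\le\sqrt r\,[x]$. It vanishes on $E_u$, so $P=Q_u+S$ is a projection onto $E_\ell$. Moreover,

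$$\|x-xP\|_{\mathcal G}\le(\kappa+\kappa\sqrt r)\|x\|_{\mathcal G}\le\kappa^2\|x\|_{\mathcal G}.\tag{7}$$

Since $I-P=(I-Q_\ell)(I-P)$, inequalities (4) and (7) give part 1 with constant $\kappa^3$. Hence

$$\ell\|xP\|_{\mathcal B}=\ell\|xPQ_\ell\|_{\mathcal B}\le\kappa K_\ell(xP)\le\kappa(1+\kappa^3)K_\ell(x).$$

If $r=0$, then $P=Q_u$ and (4) applies at $u$. This proves part 2.

For part 3, let $x=x'+x''$ attain $K_t(x)$. Part 1 gives

$$K_t(x'P)\le t\|x'\|_{\mathcal B}+\|x'-x'P\|_{\mathcal G}\le(t+C\ell)\|x'\|_{\mathcal B}.$$

Since $[x''P]=[x''S]$, we can write $x''P=w+e$ with $e\in E_u$ and $\|w\|_{\mathcal G}\le\sqrt r\|x''\|_{\mathcal G}$. By (7), $\|e\|_{\mathcal G}\le2\kappa^2\|x''\|_{\mathcal G}$. By (4),

$$t\|e\|_{\mathcal B}\le(t/u)\kappa\|e\|_{\mathcal G}\le\|x''\|_{\mathcal G}.$$

Thus $K_t(x''P)\le(1+\sqrt r)\|x''\|_{\mathcal G}$. Adding the two bounds proves part 3. ∎

### 4.3 Averaging over Scales

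Consider positive scales $t_0,\dots,t_J$ with $t_0\ge\epsilon_k$ and $t_j\ge C^7t_{j-1}$, where equality holds for $j=J$. Let $P_j$ and $r_j$ be given by Lemma 5 for the window $(\ell,u]=(C^6t_{j-1},C^6t_j]$. The windows are disjoint, so $\sum_jr_j\le k$. Put

$$\gamma_j=2\big(\sqrt{r_j}+C^7t_{j-1}/t_j\big).$$

**Lemma 6.** *Suppose that*

$$\prod_{j=1}^{J-1}\frac{4\gamma_j}{1+4\gamma_j}\le\delta.\tag{8}$$

*Then some convex combination $A$ of $P_1,\dots,P_J$ has rank at most $k$, is stable with modulus $1-\delta/4$, and satisfies $L(A)\le4C^4t_J$.*

*Proof.* Let $w_i=C^{4(J+1-i)}$. Define the seminorms $n_i=w_iK_{t_i}$ for $0\le i\le J$, and $\Phi=\sum_in_i$. We first show that

$$\|x-xP_j\|_{\mathcal G}+\Phi(xP_j)\le\sum_{i\ge j}n_i(x)+\gamma_jn_j(x)+\tfrac14n_{j-1}(x).\tag{9}$$

There are three groups of terms.

- For $i>j$, use $n_i(xP_j)\le n_i(x)+w_i\|x-xP_j\|_{\mathcal G}$. Including the first term of (9), the total coefficient of $\|x-xP_j\|_{\mathcal G}$ is $\sum_{i=j+1}^{J+1}w_i\le2w_{j+1}$. By Lemma 5(1), this contributes at most $2w_{j+1}C^7K_{t_{j-1}}(x)=(2/C)n_{j-1}(x)$.
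- For $i=j$, Lemma 5(3) gives $n_j(xP_j)\le(1+\gamma_j/2)n_j(x)$.
- The terms with $i<j$ sum to at most $2w_{j-1}t_{j-1}\|xP_j\|_{\mathcal B}$. Apply Lemma 5(2), noting that $\ell\le t_j\le u$. The sum is at most $(2/C)n_j(x)$ if $r_j\ge1$, and at most $2C^5(t_{j-1}/t_j)n_j(x)$ if $r_j=0$. In both cases it is at most $\gamma_jn_j(x)/2$.

This proves (9). Now set $q_0=1$, $q_J=0$, and

$$q_j=\max\Big\{\delta,\ \prod_{i=1}^j\frac{4\gamma_i}{1+4\gamma_i}\Big\}\quad(0<j<J),\qquad p_j=q_{j-1}-q_j,\qquad A=\sum_{j=1}^Jp_jP_j.$$

Then $\gamma_jp_j\le q_j/4$ for $0<j<J$, and $p_J=\delta$ by (8). The ranges of the $P_j$ are nested, so $A$ has rank at most $k$.

Average (9) with the weights $p_j$. For $i<J$, the coefficient of $n_i(x)$ is at most

$$1-q_i+q_i/4+p_{i+1}/4\le1-\delta/2.$$

The coefficient of $n_J(x)$ is $1+\gamma_J\delta\le1+C\delta$. Therefore

$$\|x-xA\|_{\mathcal G}+\Phi(xA)\le\Psi(x),\qquad\text{where }\Psi=(1-\delta/2)\sum_{i<J}n_i+(1+C\delta)n_J.\tag{10}$$

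The discount pays for the excess at the top scale. Lemma 3 gives $\eta\sum_zn_i(yT^{a,z})\le n_i(y)$ for all $i$. With $t=t_{J-1}$ and $t'=t_J$, it also gives

$$\eta\sum_zn_{J-1}(yT^{a,z})\le(1+\delta/C^2)n_{J-1}(y)-C^2\delta\,n_J(y).$$

Both $(1-\delta/2)(1+\delta/C^2)$ and $1+C\delta-C^2\delta/2$ are at most $1-\delta/4$. Hence

$$\eta\sum_z\Psi(yT^{a,z})\le(1-\delta/4)\Phi(y).$$

Substituting $y=xA$ and using (10) proves (3). Finally, $\Psi(b)\le2\sum_iw_it_i\le4C^4t_J$ on $\mathcal B$, and Lemma 1 bounds the loss. ∎

It remains to choose the scales.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every POMDP and every $k\ge1$, there is a compression $A$ of dimension at most $k$ that is stable with modulus $1-(1-\eta)/(4C^5)$ and satisfies*

$$\epsilon_k\le L(A)\le\frac{\epsilon_k}{1-\eta}\,(2k)^{\,c\min\left\{k,\ k^{1/3}\ln^{2/3}\frac{2k}{1-\eta}\right\}}.$$

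*Proof.* Take a positive $\epsilon\ge\epsilon_k$, and let $D=\ln(1/\delta)$. We give two choices of scales. Both have $t_0=\epsilon$ and $t_{J-1}=C^{7M}\epsilon$ for an integer $M$. Once (8) is checked, Lemma 6 gives $L(A)\le4C^{7M+11}\epsilon$.

*First choice.* Let $t_j=C^{7j}\epsilon$ and $J=M+1$. Two applications of the Cauchy–Schwarz inequality bound the product in (8) by

$$\exp\Big(-\sum_{j=1}^M\frac1{9+8\sqrt{r_j}}\Big)\le\exp\Big(-\frac{M^2}{9M+8\sqrt{Mk}}\Big).$$

Thus $M=\lceil18D+7k^{1/3}D^{2/3}\rceil$ suffices.

*Second choice.* Let $M$ be the least integer with $C^{7M}\ge C^{15k+8}/\delta$, and start from the same grid. Among its first $M$ steps, at most $k$ have $r_j>0$. The others form at most $k+1$ maximal runs, of total length at least $M-k$. Merge each run into a single step. A run of length $l$ then has $4\gamma=8C^{7-7l}\le C^{8-7l}$. The product in (8) is therefore at most $C^{8(k+1)-7(M-k)}\le\delta$. This gives

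$$L(A)\le4C^{15k+31}\,\frac{\epsilon}{1-\eta}.$$

Use the first choice if $D\le k$, and the second otherwise. Since $C\le(2k)^{16}$ and $D\le80\ln(2k/(1-\eta))$, taking $\epsilon=\epsilon_k$ proves the theorem when $\epsilon_k>0$.

If $\epsilon_k=0$, then for all small $\epsilon$ every window lies below every $\sigma_i$. In that case $A=\sum_i\Pi_i$ does not depend on $\epsilon$, so $L(A)=0$. ∎

Theorem 1 makes both lossless conditions of Wang et al. robust. By (2), it suffices that some rank-$k$ matrix nearly preserves the reachable beliefs or the value vectors, even if value iteration with that matrix diverges. For example, suppose that $\mathcal B$ lies within $\ell_1$-distance $\xi$ of a $k$-dimensional subspace. Then $\epsilon_k\le\xi\max_{s,a}|R_a(s)|/(1-\eta)$, and the guaranteed loss is linear in $\xi$.

Wang et al. also observed that pruning by pointwise dominance calls for $F\ge0$. This costs one extra dimension. For a large scalar $\lambda$, replace $F$ by $[F+\lambda\mathbf 1\mathbf 1^\top,\ \mathbf 1]$ and append the row $-\lambda\mathbf 1^\top F^\dagger$ to $F^\dagger$. The matrix $A$ is unchanged.

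## 5 On the Limits of Linear Belief Compression

We now show that no compression can improve substantially on Theorem 1 in the worst case. In this section $1/2\le\eta<1$, and compressions are not assumed to be stable.

### 5.1 POMDP Construction

Let $\mathcal X$ be a finite set, and let $\mathcal V\subset\mathbb R^{\mathcal X}$ be a symmetric polytope containing the cube $[-1,1]^{\mathcal X}$. Suppose that all of $\mathcal V$ lies within sup-distance $1$ of a subspace of dimension at most $k-1$. Put $\rho=\max_{v\in\mathcal V}\|v\|_\infty$, and for a row vector $y$ put $\|y\|_{\mathcal V}=\max_{v\in\mathcal V}|yv|$.

**Lemma 7.** *There is a POMDP with one observation and $\epsilon_k\le1$ that has the following property. If a compression of dimension at most $m$ has loss $\lambda\le\rho/(1-\eta)$, then some matrix $\hat A$ on $\mathbb R^{\mathcal X}$ of rank at most $m$ satisfies:*

1. *$\|\hat Av-v\|_\infty\le5(1-\eta)\lambda$ for all $v\in\mathcal V$;*
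2. *$|y\hat Af|\le2$ whenever $\|y\|_1\|f\|_\infty\le1$ and $\|y\|_{\mathcal V}f\in\mathcal V$.*

*Proof.* The states are $\mathcal X\times\{\pm1\}$. Define $(Ev)(\omega,s)=sv(\omega)$ and $E^+=E^\top/2$, so that $E^+E=I$. Let $\mathcal M$ be the symmetric polytope of matrices $M$ with $\|M\|_\infty\le1$ and $M\mathcal V\subseteq\mathcal V$. Let $h=\lceil1/(1-\eta)\rceil$. There are two kinds of action.

- Each vertex $M$ of $\mathcal M$ gives an action with zero reward and transitions
$$T_M((\omega,s),(\omega',s'))=\tfrac12\big(M^\circ_{\omega\omega'}+ss'M_{\omega\omega'}\big).$$
Here $M^\circ$ is the entrywise absolute value of $M$, with its diagonal increased to make it stochastic. We have $T_ME=EM$ and $(T_M-T_{-M})/2=EME^+$.
- For each state $\sigma$ and each $r\in\{Ev:v\text{ a vertex of }\mathcal V\}\cup\{8\rho h^2\mathbf 1\}$, there is an action with reward vector $r$ that moves to $\sigma$.

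By induction, every $\alpha^\pi$ lies in $E\mathcal V+\mathbb R\mathbf 1$. Hence $\epsilon_k\le1$. All point masses are reachable, so $\lambda=\sup_\pi\|\alpha^\pi-\bar\alpha^\pi\|_\infty$. Put $\hat A=E^+AE$.

For part 1, fix a state $\sigma$ and let $\tau=(A\mathbf 1)(\sigma)$. The constant reward gives $|\tau-1|\le\lambda/(8\rho h^2)\le1/(8h)$. Let

$$\Sigma=\sum_{i=0}^{h-1}(\eta\tau)^i,\qquad\Sigma_0=\sum_{i=0}^{h-1}\eta^i\ge\frac1{2(1-\eta)}.$$

Then $|\Sigma-\Sigma_0|\le2h^2|\tau-1|\le\lambda/(4\rho)$, so $\Sigma\ge1/(4(1-\eta))$. Starting at $\sigma$, repeat $h$ times the action that pays $r=Ev$ and moves to $\sigma$. The true value is $r(\sigma)\Sigma_0$ and the compressed value is $(Ar)(\sigma)\Sigma$. Hence

$$\Sigma\,|(Ar-r)(\sigma)|\le\lambda+\rho|\Sigma-\Sigma_0|\le5\lambda/4.$$

This proves part 1 for vertices $v$, and convexity gives the rest.

For part 2, take $i$ actions of the first kind and then collect $Ev$. This gives

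$$\|\eta^iAT_{M_1}\cdots AT_{M_i}AEv\|_\infty\le\rho+\lambda.$$

By multilinearity, the bound survives replacing each $T_{M_j}$ by $(T_{M_j}-T_{-M_j})/2$, and then taking convex combinations. Thus $\|\eta^i(\hat AM)^i\hat Av\|_\infty\le\rho+\lambda$ for all $M\in\mathcal M$, $v\in\mathcal V$ and $i$.

The hypotheses of part 2 say that $M=fy$ belongs to $\mathcal M$. Taking $v$ to be a small multiple of $f$ shows that $(\eta\,y\hat Af)^i\hat Af$ is bounded in $i$. Therefore $|y\hat Af|\le1/\eta\le2$. ∎

To choose $\mathcal V$, we need orthonormal bases with small mutual correlations.

**Lemma 8.** *Let $d$ be a power of two and $\mu=\sqrt{2\ln(32d^2)/d}$. There is an orthogonal matrix $[O_1\ O_2]$, with blocks of size $2d\times d$, such that all entries of $O_1O_1^\top-O_2O_2^\top$ and $O_1O_2^\top$ lie in $[-\mu,\mu]$.*

*Proof.* Pair the columns of a normalised Hadamard matrix of order $2d$. Independently for each pair, choose at random which column goes to $O_1$. Put the other in the same position of $O_2$, with a random sign. Each of the $8d^2$ entries in question is a sum of $d$ independent centred terms bounded by $1/d$. By Hoeffding's inequality, the probability that some entry exceeds $\mu$ in modulus is at most $16d^2e^{-d\mu^2/2}<1$. ∎

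### 5.2 Results

The proof below follows a normalised trace along a chain of subspaces. This device, and the random overlapping bases, come from the counterexamples to the approximation property of Enflo (1973) and Davie (1973). Here the compression may use nonlinear features of the state. We control these by Lemma 2 and by the dyadic summation familiar from the theory of quasi-linear maps (Kalton and Peck, 1979).

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge k\ge1$ and $1/2\le\eta<1$, and put*

$$N=\Big\lfloor c_0\Big(\frac{k}{\ln^4(2k)\ln(2m)}\Big)^{1/3}\Big\rfloor.$$

*There is a POMDP with $\epsilon_k\le1$ for which every compression of dimension at most $m$ satisfies*

$$L(A)\ge\frac{\max\{1,\ 2^N/\sqrt k\}}{10(1-\eta)}.$$

*Proof.* If $2^N\le\sqrt k$, apply Lemma 7 to the cube with $|\mathcal X|=m+1$. Either $L(A)>1/(1-\eta)$, or $\hat A$ exists and has a nonzero kernel. In the second case, part 1 gives $L(A)\ge1/(5(1-\eta))$.

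Assume now that $2^N>\sqrt k$, so $N\ge1$. For small $c_0$, we can choose a power of two $d$ with $k/(8N)\le d\le(k-1)/(N+1)$.

*Step 1: the polytope.* Let $X=X_0\oplus\dots\oplus X_N$ be an orthogonal sum of copies of $\mathbb R^d$. For $1\le j\le N$ and $1\le i\le2d$, let $u_{j,i}$ have row $i$ of $O_1$ as its $X_j$ component, row $i$ of $O_2$ as its $X_{j-1}$ component, and no other components. Let $u'_{j,i}$ be the same vector with its $X_{j-1}$ component negated. For each $j$, the $u_{j,i}$ form an orthonormal basis of $X_{j-1}\oplus X_j$. Define a norm on $X$ by

$$\|x\|=\max_{j,i}|\langle x,u_{j,i}\rangle|.$$

Then $\|x\|\le|x|$, and Lemma 8 gives $\|u'_{j,i}\|\le\mu$.

Let $\mathcal X$ be the vertex set of the unit ball of this norm. For $v\in X$, define $f_v\in\mathbb R^{\mathcal X}$ by $f_v(\omega)=\langle v,\omega\rangle$. Let $\mathcal V$ be the convex hull of the cube and the vectors $\pm2^jf_{u_{j,i}}$. It lies within distance $1$ of the subspace $\{f_v:v\in X\}$, and $\rho=2^N$.

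Take the POMDP of Lemma 7 and a compression with loss $\lambda$. We may assume $\lambda\le2^N/(1-\eta)$, so the lemma supplies $\hat A$.

*Step 2: consequences of bounded loss.* The barycentre of a row vector $y$ is $\bar y=\sum_\omega y_\omega\omega$. We have

$$\|y\|_{\mathcal V}=\max\Big\{\|y\|_1,\ \max_{j,i}2^j|\langle\bar y,u_{j,i}\rangle|\Big\}.$$

If $\bar y\in X_0$, then $\|y\|_{\mathcal V}\le2\|y\|_1$. Since $\mathcal V$ contains the cube, Lemma 7(2) gives

$$\|y\hat A\|_1\le4\|y\|_1\qquad\text{whenever }\bar y\in X_0.\tag{11}$$

For $x\in X$, let $y(x)$ be the point of least Euclidean norm in the nonempty convex set $\{y:\bar y=x,\ \|y\|_1\le\|x\|\}$. This map is semialgebraic, hence measurable, and $y(sx)=sy(x)$ for all real $s$. Define

$$\varphi(x,v)=y(x)\hat Af_v.$$

This form is homogeneous in $x$ and linear in $v$. The vector $y(u'_{j,i})$ has $\ell_1$-norm at most $\mu$ and $\mathcal V$-norm at most $2^{j+1}\mu$. Lemma 7(2) with $f=f_{u_{j,i}}/(2\mu)$ therefore gives

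$$|\varphi(u'_{j,i},u_{j,i})|\le4\mu.\tag{12}$$

*Step 3: approximate additivity.* Put $\Delta=\sqrt{\ln(2k)\ln(2m)}$. Let $(x_1,v_1)$ and $(x_2,v_2)$ be independent centred Gaussian vectors in $X\times X$. Suppose that

$$\operatorname{Var}\langle v_1+v_2,\omega\rangle\le s^2\ \text{ for all }\omega\in\mathcal X,\qquad\operatorname{Var}\langle x_1+x_2,u_{j,i}\rangle\le s'^2\ \text{ for all }j,i.$$

We claim that

$$\big|\mathbb E\varphi(x_1+x_2,v_1+v_2)-\mathbb E\varphi(x_1,v_1)-\mathbb E\varphi(x_2,v_2)\big|=O(ss'\Delta).\tag{13}$$

By independence and linearity in $v$, the expression inside the modulus equals $\mathbb E\,y\hat Af_{v_1+v_2}$, where $y=y(x_1+x_2)-y(x_1)-y(x_2)$. There are at most $2k$ vectors $u_{j,i}$, so the usual bound for Gaussian maxima gives

$$(\mathbb E\|y\|_1^2)^{1/2}=O\big(s'\sqrt{\ln(2k)}\big).$$

Since $\bar y=0$, inequality (11) gives $|y\hat Af_{v_1+v_2}|\le4\|y\|_1\Theta$. Here $\Theta$ is as in Lemma 2, for the row space of $\hat A$ and $Z=f_{v_1+v_2}$. That lemma and the Cauchy–Schwarz inequality prove (13).

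*Step 4: the trace changes slowly.* Let $g_j$ be independent standard Gaussian vectors in $X_j$, and put

$$\theta_j=\frac1d\,\mathbb E\varphi(g_j,g_j).$$

For $\omega\in\mathcal X$ and $j\ge1$, we have $\operatorname{Var}\langle g_j+g_{j-1},\omega\rangle=\sum_i\langle u_{j,i},\omega\rangle^2\le2d$. The argument of Step 3, applied to $y=y(g_0)$ and $Z=f_{g_0}$, gives $|\theta_0|=O(\Delta/\sqrt d)$.

Fix $j\ge1$ and independent standard Gaussians $\xi_1,\dots,\xi_{2d}$. For a dyadic interval $I$ of indices, put

$$x_I=\sum_{i\in I}\xi_iu'_{j,i},\qquad v_I=\sum_{i\in I}\xi_iu_{j,i}.$$

For singletons, (12) gives $|\mathbb E\varphi(x_I,v_I)|\le4\mu$. Joining the two halves of $I$ incurs an error $O(|I|\mu\Delta)$, by (13) with $s=\sqrt{|I|}$ and $s'=\mu\sqrt{|I|}$. For the full interval, $(x_I,v_I)$ has the law of $(g_j-g_{j-1},\,g_j+g_{j-1})$. Summing over the $\log_2(2d)$ dyadic levels gives

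$$|\mathbb E\varphi(g_j-g_{j-1},\,g_j+g_{j-1})|=O\big(d\mu\Delta\ln(2d)\big).$$

By (13) with $s=\sqrt{2d}$ and $s'=1$, this expectation is within $O(\sqrt d\,\Delta)$ of $d(\theta_j-\theta_{j-1})$. Summing over $j$ and using $d\ge k/(8N)$, we obtain

$$|\theta_N|=O\Big(N\ln^2(2k)\sqrt{\frac{\ln(2m)}d}\Big)=O\Big(N^{3/2}\ln^2(2k)\sqrt{\frac{\ln(2m)}k}\Big)=O(c_0^{3/2}).$$

Choose $c_0$ small enough that $|\theta_N|\le1/2$.

*Step 5: comparison with the loss.* Lemma 7(1) gives

$$\|(\hat A-I)f_{u_{N,i}}\|_\infty\le5(1-\eta)\lambda2^{-N}.$$

Expand $g_N$ in the basis $(u_{N,i})_i$. Its coefficients have $\ell_1$-norm at most $\sqrt{2d}\,|g_N|$. Also $y(g_N)f_{g_N}=|g_N|^2$ and $\|y(g_N)\|_1\le|g_N|$. Hence

$$\big|\varphi(g_N,g_N)-|g_N|^2\big|\le5\sqrt{2d}\,(1-\eta)\lambda2^{-N}|g_N|^2.$$

Taking expectations and using $2d\le k$ gives

$$\tfrac12\le|\theta_N-1|\le5\sqrt k\,(1-\eta)\lambda2^{-N},$$

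which is the required bound. ∎

The two theorems combine as follows.

**Corollary 1.** *For $1/2\le\eta<1$, let $\Lambda(k,\eta)$ be the least constant such that every POMDP with discount $\eta$ satisfies*

$$\inf_{\operatorname{rank}A\le k}L(A)\le\Lambda(k,\eta)\,\frac{\epsilon_k}{1-\eta}.$$

*Then $1/10\le\Lambda(k,\eta)\le(2k)^{ck}$ for all $k$ and $\eta$. If $k\to\infty$ and $\ln\frac1{1-\eta}\le k^{o(1)}$, then*

$$\Lambda(k,\eta)=\exp\big(k^{1/3+o(1)}\big).$$

*Both statements remain true if $A$ is required to be stable, or if its rank is allowed to be as large as $m$, where $k\le m\le\exp(k^{o(1)})$.*

## 6 Conclusion

The approximate rank of the value table determines how well a POMDP can be linearly compressed, up to a factor that does not depend on the size of the model. No norm condition is needed, because an average of projections always gives a convergent compression of the same rank. In the worst case the factor is linear in the horizon for fixed $k$, and grows as $\exp(k^{1/3+o(1)})$ for a fixed discount $\eta\ge1/2$. In particular, no linear compression method can guarantee a factor polynomial in $k$.

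Three questions remain open. First, Theorem 1 is an existence result. Its construction optimises over all reachable beliefs and plans, and we do not claim an efficient algorithm. Second, the bounds differ by logarithmic factors in the exponent, and they do not determine the growth in $k$ for horizons beyond $\exp(k^{o(1)})$. Third, Theorem 2 concerns the loss over all plans. A compression that only has to yield one good policy may admit a smaller factor.
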